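# A short primal proof of the first-order and second-order conditions for directional metric subregularity with generalized polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the sum of a strictly differentiable mapping and a generalized polyhedral multifunction between Banach spaces, Gfrerer proved a first-order sufficient condition for directional mixed regularity/subregularity and a second-order sufficient condition for directional metric subregularity. Both require that certain operators have closed range and that one block of the constraints is proper subregular. We give a short proof of this theorem under its original assumptions. One argument with tangent directions covers both conditions. It relies only on the separation theorem, the open mapping theorem and Ekeland's principle.

**Key words.** Metric subregularity, generalized polyhedral multifunctions, second-order conditions

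**AMS subject classification.** 49J53, 49K27, 90C48

## 1 Introduction

This paper is concerned with constraints of the form

$$0\in M(x):=F(x)+S(x),\tag{1}$$

where $X,Y$ are Banach spaces, $F:X\to Y$ is strictly differentiable at a given solution, and $S:X\rightrightarrows Y$ is generalized polyhedral in the following sense.

**Definition 1.** A subset of a Banach space is a *convex generalized polyhedral set* if it is the intersection of a closed affine subspace with finitely many closed half-spaces. A multifunction is *generalized polyhedral* if its graph is a finite union of such sets.

The model (1) includes complementarity constraints and variational inequalities over generalized polyhedra. The main theorem of Gfrerer [7, Theorem 4] gives first-order and second-order conditions on multipliers under which $M$ admits an error bound along a prescribed direction. It holds in arbitrary Banach spaces, under a closed range assumption and a proper subregularity assumption. The necessary optimality conditions in [7] are derived from it; see also [8].

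The proof in [7] takes place in the dual space. It renorms $Y$ and imports a variational construction and an estimate from two proofs in [6]. Approximate multipliers are then obtained from an M-stationarity lemma, which rests on a formula for limiting normal cones and on Mordukhovich's optimality conditions [14]. They are corrected to exact multipliers by means of the closed range theorem, the Farkas lemma and Hoffman's lemma. The second-order statement needs a further argument.

For finite dimensional constraints $F(x)\in\Gamma$, Bai, Ye and Zhang [2] and Benko, Červinka and Hoheisel [3] later derived such conditions from directional pseudo-normality. Their proofs use compactness of the unit sphere. Mao and Ye [13] extend the pseudo-normality approach to Asplund spaces under partial sequential normal compactness. We know of no proof of the full theorem other than the one in [7].

Our aim is to prove the full theorem without constructing any sequence of multipliers. The proof has three ingredients.

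- By separation, the hypothesis on multipliers says that the residual can be reduced along a *sum* of tangent directions to $\operatorname{gph}S$.
- Only finitely many tangent cones occur, so a Euclidean nearest point argument replaces this sum by a *single* tangent direction. Ekeland's principle then yields the error bound.
- In the second-order case the sum contains an extra multiple of the second derivative. One convex combination with the direction pointing back to the reference point removes it.

The nearest point argument adapts a classical finite dimensional device, by which contingent cones may be replaced by their convex hulls in viability theory [9] and in derivative criteria for metric regularity; see [1, 4]. A reduction to finite dimensions also occurs, in dual form, in [7, Lemma 10], and the third ingredient is a primal counterpart of the identity [7, (19)]. Deriving error bounds from Ekeland's principle is standard [12]. No result of [6] or [7] is used below.

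Section 2 collects the definitions. Section 3 contains two lemmas on generalized polyhedral sets. The theorem is stated and proved in Section 4.

We write $\mathscr B_X$ for the closed unit ball of $X$ and $\mathrm d(\cdot,\cdot)$ for the distance from a point to a set. Norms on products lie between the maximum and the sum of the norms of the components. The components of $z\in X\times Y$ are $z_x$ and $z_y$, and $\pi_Y(z):=z_y$.

## 2 Directional regularity properties and preliminaries

The notions in this section are those of [6, 7]. For a vector $d$ in a Banach space and $\rho,\delta>0$ let

$$V_{\rho,\delta}(d):=\big\{z\ \big|\ \|z\|\le\rho,\ \big\|\,\|d\|z-\|z\|d\,\big\|\le\delta\|z\|\|d\|\big\}.$$

For $d=0$ this is a ball. Otherwise its nonzero elements satisfy $\big\|z/\|z\|-d/\|d\|\big\|\le\delta$.

Let $Y=Y_1\times Y_2$ be a product of Banach spaces, put $\tilde Y_1:=Y_1\times\{0\}$, and let $M(x)=M_1(x)\times M_2(x)$ with $M_l:X\rightrightarrows Y_l$.

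**Definition 2.** Let $0\in M(\bar x)$ and $(u,v_1)\in X\times Y_1$. The following properties refer to the point $(\bar x,0)$.

1. $M$ is *metrically subregular in direction $u$* if, for some $\rho,\delta,\kappa>0$,
$$\mathrm d(x,M^{-1}(0))\le\kappa\,\mathrm d(0,M(x))\qquad\forall x\in\bar x+V_{\rho,\delta}(u).$$

2. $M$ is *mixed regular/subregular in direction $(u,v_1)$* if, for some $\rho,\delta,\kappa>0$,
$$\mathrm d(x,M^{-1}(y_1,0))\le\kappa\,\mathrm d((y_1,0),M(x))$$
whenever $(x-\bar x,y_1)\in V_{\rho,\delta}(u,v_1)$ and
$$\|(u,v_1)\|\,\mathrm d((x,(y_1,0)),\operatorname{gph}M)\le\delta\|(u,v_1)\|\,\|(x-\bar x,y_1)\|.$$

3. $M_2$ is *proper subregular in direction $u$ relative to $M_1$ and $v_1$* if there are $\rho',\delta',\kappa',\ell>0$ such that each $(x,y_1)\in\operatorname{gph}M_1$ with $(x-\bar x,y_1)\in V_{\rho',\delta'}(u,v_1)$ admits a point $\check x\in M_2^{-1}(0)$ with
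$$\|x-\check x\|\le\kappa'\,\mathrm d(0,M_2(x)),\qquad \mathrm d(y_1,M_1(\check x))\le\ell\|x-\check x\|.$$

Property 3 is automatic when $Y_2=\{0\}$ and $M_2\equiv\{0\}$.

A functional $z^*$ is an *$\varepsilon$-normal* to a set $\Omega$ at $z\in\Omega$ if

$$\limsup_{\Omega\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon,$$

and a *Fréchet normal* if this holds with $\varepsilon=0$. The *directional limiting normal cone* $N(\bar z;\Omega;w)$ consists of the weak* limits of sequences of $\varepsilon_k$-normals at points $\bar z+t_kw_k\in\Omega$, where $\varepsilon_k\downarrow0$, $t_k\downarrow0$ and $w_k\to w$. The *directional coderivative* of $S$ is

$$D^*S(\bar z;w)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\bar z;\operatorname{gph}S;w)\}.$$

The only elements of $N(\bar z;\Omega;w)$ that we shall produce are functionals which are Fréchet normals at every point $\bar z+t_kw_k$ of such a sequence. Our proof therefore applies equally to the strong variant of the coderivative in [7].

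For $u\ne0$, the mapping $F$ is *second-order differentiable in direction $u$* at $\bar x$ if the limit

$$F''(\bar x;u):=\lim_{t\downarrow0,\ u'\to u}\frac{F(\bar x+tu')-F(\bar x)-t\nabla F(\bar x)u'}{t^2/2}\tag{2}$$

exists.

We use *Ekeland's principle* [5] in the following form. Let $\Omega$ be a closed subset of a Banach space, let $\varphi:\Omega\to[0,\infty)$ be continuous, and let $p^0\in\Omega$ and $\sigma>0$. Then some $p\in\Omega$ satisfies

$$\sigma\|p-p^0\|\le\varphi(p^0),\qquad \varphi(p)\le\varphi(p')+\sigma\|p'-p\|\quad\forall p'\in\Omega.\tag{3}$$

## 3 Generalized polyhedral sets

The first lemma is a special case of Hoffman's lemma [10] in Ioffe's Banach space version [11]. We include a proof by the usual active set argument.

**Lemma 1.** *Let $B:E\to Y$ be a continuous linear operator with closed range between Banach spaces. Let $Q=\{z\in E\mid\langle z_j^*,z\rangle\le0,\ j=1,\dots,m\}$ with $z_j^*\in E^*$. Then there is $\gamma>0$ such that every $y\in B(Q)$ has a preimage in $Q$ of norm at most $\gamma\|y\|$.*

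*Proof.* For $J\subset\{1,\dots,m\}$ put $E_J:=\bigcap_{j\in J}\ker z_j^*$. The subspace $E_J+\ker B$ is closed, because it contains a closed subspace of finite codimension. Since $B$ is open onto its closed range, $B(E_J)$ is closed. The open mapping theorem now gives one constant $\gamma$ such that, for every $J$, each $y\in B(E_J)$ has a preimage in $E_J$ of norm at most $\gamma\|y\|$.

Given $y\in B(Q)$, choose a preimage $z\in Q$ whose set $J$ of active inequalities is maximal. Take $z'\in E_J$ with $Bz'=y$ and $\|z'\|\le\gamma\|y\|$. If $z'\notin Q$, the last point of $Q$ on the segment from $z$ to $z'$ is a preimage of $y$ with a strictly larger active set. Hence $z'\in Q$. □

Now consider a finite union in a Banach space $Z$,

$$P=\bigcup_{i\in I}P_i,\qquad P_i=\{z\in c_i+L_i\mid\langle z_{ij}^*,z\rangle\le\zeta_{ij},\ j=1,\dots,m_i\},\tag{4}$$

where the $L_i$ are closed subspaces and $z_{ij}^*\in Z^*$. For $z\in P$ let $\mathscr P(z):=\{i\mid z\in P_i\}$. For $i\in\mathscr P(z)$ let $\mathscr A_i(z)$ be the set of inequalities of $P_i$ active at $z$. Put

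$$T_i(z):=\{d\in L_i\mid\langle z_{ij}^*,d\rangle\le0,\ j\in\mathscr A_i(z)\},$$

$$T(z):=\bigcup_{i\in\mathscr P(z)}T_i(z),\qquad C(z):=\sum_{i\in\mathscr P(z)}T_i(z).$$

Thus $T(z)$ is a closed cone and $C(z)$ is its convex hull. These cones depend only on the *type* $(\mathscr P(z),(\mathscr A_i(z))_{i\in\mathscr P(z)})$ of $z$, and there are finitely many types. The sets $P_i$ are closed and inactive inequalities stay inactive nearby. Hence

$$P\cap U=(z+T(z))\cap U\quad\text{for every sufficiently small neighborhood $U$ of $z$.}\tag{5}$$

Finally, $\mathscr I(\bar z;w)$ denotes the family of index sets $\mathscr P$ for which there are $t_k\downarrow0$ and $w_k\to w$ with $\bar z+t_kw_k\in P$ and $\mathscr P(\bar z+t_kw_k)=\mathscr P$ for all $k$.

The next lemma turns sums of tangent directions into a single tangent direction.

**Lemma 2.** *Let $z\in P$ and let $D\subset Z$ be convex. If $D$ meets $C(z')$ for all $z'\in P$ in a neighborhood of $z$, then $D$ meets $T(z)$.*

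*Proof.* Take an open neighborhood $U$ of $z$ on which the hypothesis and (5) hold. Let $T^1,\dots,T^m$ be the cones $T(z')$ with $z'\in P\cap U$. For each $\nu$ choose $a_\nu\in D$ that is a finite sum of elements of $T^\nu$. All these summands together span a finite dimensional space $E$. Equip $E$ with an inner product $(\cdot|\cdot)$.

The polytope $\operatorname{conv}\{a_1,\dots,a_m\}\subset D$ and the closed cone $K:=T(z)\cap E$ contain points $a$ and $b$, respectively, at minimal Euclidean distance. Put $n:=a-b$. Varying $a$ in the polytope and $b$ along its ray gives

$$(n|a)\le(n|a_\nu)\quad\forall\nu,\qquad (n|b)=0.$$

Choose $\tau>0$ with $z':=z+\tau b\in U$. Then $z'\in P$, so $T(z')=T^\nu$ for some $\nu$. Let $h\in T^\nu\cap E$. For small $\theta>0$ we have $z'+\tau\theta h\in P\cap U$ by (5) at $z'$, and hence $b+\theta h\in K$ by (5) at $z$. Minimality of the distance gives $(n|h)\le0$.

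Adding over the summands of $a_\nu$ yields $(n|a_\nu)\le0$. Therefore

$$(n|n)=(n|a)\le(n|a_\nu)\le0,$$

and $a=b\in D\cap T(z)$. □

## 4 First-order and second-order conditions for directional regularity properties

Let $X,Y_1,Y_2$ be Banach spaces and

$$M=(M_1,M_2):X\rightrightarrows Y=Y_1\times Y_2,\qquad M_l=F_l+S_l,\quad l=1,2,\tag{6}$$

where $F_l:X\to Y_l$ and the $S_l$ are generalized polyhedral. Put $F:=(F_1,F_2)$ and $S(x):=S_1(x)\times S_2(x)$. Finite intersections of convex generalized polyhedral sets are sets of the same kind, so $S$ is generalized polyhedral. We fix any representation (4) of $P:=\operatorname{gph}S$ in $Z:=X\times Y$.

For a nonempty set $\mathscr P\subset I$ and a point $\bar x$ at which $F$ is differentiable, define

$$A_{\mathscr P}:\prod_{i\in\mathscr P}L_i\to Y,\qquad A_{\mathscr P}((l_i)_{i\in\mathscr P}):=\sum_{i\in\mathscr P}\big(\nabla F(\bar x)l_{ix}+l_{iy}\big).$$

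**Theorem 1** (Gfrerer [7, Theorem 4]). *Let $M$ be given by (6), let $0\in M(\bar x)$, and let $F$ be strictly differentiable at $\bar x$. Given $(u,v_1)\in X\times Y_1$, put*

$$\bar z:=(\bar x,-F(\bar x)),\qquad w:=(u,(v_1,0)-\nabla F(\bar x)u),$$

$$\Lambda:=\{y^*\in Y^*\mid 0\in\nabla F(\bar x)^*y^*+D^*S(\bar z;w)(y^*)\}.$$

*Suppose that $M_2$ is proper subregular in direction $u$ relative to $M_1$ and $v_1$ at $(\bar x,0)$, and that $A_{\mathscr P}$ has closed range for each $\mathscr P\in\mathscr I(\bar z;w)$.*

1. *If every $y^*\in\Lambda$ vanishes on $\tilde Y_1$, then $M$ is mixed regular/subregular in direction $(u,v_1)$ at $(\bar x,0)$.*

2. *Let $u\ne0$ and $v_1=0$, and let $F$ be second-order differentiable in direction $u$ at $\bar x$. If $\langle y^*,F''(\bar x;u)\rangle<0$ for every $y^*\in\Lambda$ that does not vanish on $\tilde Y_1$, then $M$ is metrically subregular in direction $u$ at $(\bar x,0)$.*

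*Proof.* Put $q:=0$ in part 1 and $q:=F''(\bar x;u)$ in part 2. In both parts the hypothesis reads

$$y^*\in\Lambda,\quad\langle y^*,q\rangle\ge0\quad\Longrightarrow\quad y^*|_{\tilde Y_1}=0.\tag{7}$$

Translate $\bar x$ to $0$ and move the affine part $F(\bar x)+\nabla F(\bar x)(x-\bar x)$ of $F$ into $S$. This only translates $M$ and does not change $q$. It transforms $P$ by an affine isomorphism with linear part $(x,s)\mapsto(x,s+\nabla F(\bar x)x)$, and it leaves $\Lambda$, $\mathscr I(\bar z;w)$ and the ranges of the $A_{\mathscr P}$ unchanged. So we may assume $\bar x=0$, $F(0)=0$ and $\nabla F(0)=0$. Then

$$w=(u,(v_1,0)),\qquad\Lambda=\{y^*\mid(0,-y^*)\in N(0;P;w)\},\qquad\operatorname{Range}A_{\mathscr P}=\sum_{i\in\mathscr P}\pi_Y(L_i).$$

We work in the open sets

$$W_\eta:=\{tw'\mid0<t<\eta,\ \|w'-w\|<\eta\},\qquad\eta>0,$$

which shrink as $\eta$ decreases. If $t_k\downarrow0$ and $z_k/t_k\to w$, then $z_k\in W_\eta$ for all large $k$.

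**Step 1: consequences of the assumptions.** Let $\Sigma:=\operatorname{gph}M\cap(X\times\tilde Y_1)$. We show that there are $\eta,\mu,\gamma>0$ with the following properties.

- **(a)** Each $(x,y)\in\operatorname{gph}M\cap W_\eta$ lies within $\mu\|y_2\|$ of a point of $\Sigma$.
- **(b)** For $z\in P\cap W_\eta$ we have $-z\in C(z)$ and $\tilde Y_1\subset\operatorname{cl}\big(\pi_Y(C(z))+\mathbb R_+q\big)$.
- **(c)** For $z\in P\cap W_\eta$ and $b\in\{0,q\}$, each $y\in\pi_Y(C(z))+\mathbb R_+b$ can be written as $y=d_y+\alpha b$ with $d\in C(z)$, $\alpha\ge0$ and $\|d\|+\alpha\le\gamma\|y\|$.

In (a) we may assume $y_2\ne0$. For small $\eta$ we have $(x,y_1)\in V_{\rho',\delta'}(u,v_1)$. Proper subregularity gives $\check x\in M_2^{-1}(0)$ and $\check y_1\in M_1(\check x)$ with

$$\|x-\check x\|\le\kappa'\|y_2\|,\qquad\|y_1-\check y_1\|\le(\ell\kappa'+1)\|y_2\|.$$

Since $(\check x,(\check y_1,0))\in\Sigma$, (a) holds with $\mu:=(\ell+1)\kappa'+2$.

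There are finitely many types. After decreasing $\eta$, every type that occurs in $P\cap W_\eta$ therefore occurs in $P\cap W_{\eta'}$ for all $\eta'>0$. So the type of any $z\in P\cap W_\eta$ is shared by a sequence of points $t_kw_k\in P$ with $t_k\downarrow0$ and $w_k\to w$. In particular $\mathscr P(z)\in\mathscr I(0;w)$. Also, for $i\in\mathscr P(z)$ the closed convex set $P_i$ contains both $0$ and $z$, whence $-z\in T_i(z)\subset C(z)$.

Suppose the inclusion in (b) fails. By separation, some $y^*$ is nonnegative on the convex cone $\pi_Y(C(z))+\mathbb R_+q$ and does not vanish on $\tilde Y_1$. Then $(0,-y^*)$ is nonpositive on $T(z)=T(t_kw_k)$. By (5) it is a Fréchet normal to $P$ at every $t_kw_k$. Hence $y^*\in\Lambda$ and $\langle y^*,q\rangle\ge0$, contrary to (7).

For (c), apply Lemma 1 to the operator

$$((d_i)_i,\alpha)\mapsto\sum_i d_{iy}+\alpha b$$

on $\prod_{i\in\mathscr P(z)}L_i\times\mathbb R$ with the sum norm, and to the cone $\prod_{i\in\mathscr P(z)}T_i(z)\times\mathbb R_+$. The range of this operator is $\operatorname{Range}A_{\mathscr P(z)}+\mathbb Rb$, which is closed. One constant $\gamma$ serves for the finitely many types and both values of $b$.

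**Step 2: a tangent direction that reduces the residual.** Put

$$\varepsilon:=\frac1{2(1+\mu)(1+2\gamma)}.$$

In part 2, use (2) to decrease $\eta$ so that every $(x,s)\in W_\eta$ satisfies

$$F(x)=\omega(q+r)\quad\text{for some }\omega>0\text{ and some }r\in Y\text{ with }\|r\|\le\frac{\varepsilon}{4\gamma}.\tag{8}$$

Here $\omega=t^2/2$ if $(x,s)=tw'$ as in the definition of $W_\eta$. Properties (a)–(c) persist with the same $\mu$ and $\gamma$.

*Claim. Let $z=(x,s)\in P\cap W_\eta$ and $0\ne e\in\tilde Y_1$. In part 2 assume also that $e=-F(x)-s$. Then $T(z)$ meets the convex set*

$$D:=\{d\in Z\mid\|d_y-e\|\le\varepsilon\|e\|,\ \|d\|\le2\gamma\|e\|\}.$$

By Lemma 2 it suffices to show that $D$ meets $C(z')$ for each $z'=(x',s')\in P\cap W_\eta$ with $\|s'-s\|\le\varepsilon\|e\|$. By (b) and (c) there are $h\in C(z')$ and $\alpha$ with

$$\|h_y+\alpha q-e\|\le\tfrac\varepsilon2\|e\|,\qquad0\le\alpha\le2\gamma\|e\|.$$

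In part 1 put $d:=h$. In part 2 take $\omega$ and $r$ from (8) at the point $z$, and put

$$d:=\frac{\omega h-\alpha z'}{\omega+\alpha}.$$

This is a convex combination of $h$ and $-z'$, so it lies in $C(z')$ by (b). Since $-e=s+\omega(q+r)$,

$$(\omega+\alpha)(d_y-e)=\omega(h_y+\alpha q-e)+\omega\alpha r+\alpha(s-s').$$

The three terms on the right have norms at most $\frac12\omega\varepsilon\|e\|$, $\frac12\omega\varepsilon\|e\|$ and $\alpha\varepsilon\|e\|$.

In both parts, then, $d\in C(z')$ and $\|d_y-e\|\le\varepsilon\|e\|$. In particular $\|d_y\|\le2\|e\|$. By (c) with $b=0$, we can replace $d$ by an element of $C(z')$ with the same $Y$-component and norm at most $2\gamma\|e\|$. This element lies in $D$, and the claim is proved.

**Step 3: the error bound.** Suppose the assertion is false. We first note that there are $t_k\downarrow0$ and $a_k=(x_k,y_k)\in X\times\tilde Y_1$, with $y_k=0$ in part 2, such that $\Delta_k:=\mathrm d(a_k,\operatorname{gph}M)$ satisfies

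$$a_k/t_k\to w,\qquad\Delta_k/t_k\to0,\qquad\mathrm d(x_k,M^{-1}(y_k))>k\Delta_k.\tag{9}$$

Indeed, let $a_k$ violate Definition 2 with $\rho=\delta=1/k$ and $\kappa=k$. Then $a_k\ne0$, and the last relation in (9) follows from $\Delta_k\le\mathrm d(y_k,M(x_k))$. For the first two relations choose $t_k$ as follows.

- In part 1 with $w\ne0$, take $t_k:=\|(x_k,y_{k1})\|/\|(u,v_1)\|$ and use the restriction $\Delta_k\le\|(x_k,y_{k1})\|/k$ from Definition 2.
- In part 1 with $w=0$, take $t_k:=\|a_k\|^{1/2}$ and use $\Delta_k\le\|a_k\|$.
- In part 2, take $t_k:=\|x_k\|/\|u\|$ and use $k\Delta_k<\mathrm d(x_k,M^{-1}(0))\le\|x_k\|$.

By strict differentiability, $F$ is Lipschitz with constant $\varepsilon$ on some ball $R\mathscr B_X$ with $R>0$. Hence $\operatorname{gph}M\cap R\mathscr B_Z$ and $\Omega:=\Sigma\cap R\mathscr B_Z$ are closed.

Let $k$ be large. Since $a_k\notin\operatorname{gph}M$, we have $\Delta_k>0$. Choose a point of $\operatorname{gph}M$ within $2\Delta_k$ of $a_k$. It lies in $W_\eta$ by (9), and its $Y_2$-component has norm at most $2\Delta_k$. So (a) gives $p_k^0\in\Omega$ with $\|p_k^0-a_k\|\le2(1+\mu)\Delta_k$.

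Apply Ekeland's principle on $\Omega$ with starting point $p_k^0$ and

$$\varphi(p):=\|p_y-y_k\|,\qquad\sigma:=\frac1{4\gamma+4}.$$

Since $\varphi(p_k^0)\le\|p_k^0-a_k\|$, the resulting point $p_k$ satisfies

$$\|p_k-a_k\|\le\kappa\Delta_k,\qquad\kappa:=2(1+\mu)(1+1/\sigma).$$

By (9), $p_k/t_k\to w$. Moreover $F((p_k)_x)/t_k\to0$, because $F(0)=0$ and $\nabla F(0)=0$. We may therefore fix $k\ge\kappa$ such that $p:=p_k=(x,y)$ and $z:=(x,y-F(x))\in P$ both lie in $W_\eta$, and $\|p\|<R$.

The vector $e:=y_k-y\in\tilde Y_1$ is nonzero, since otherwise $\mathrm d(x_k,M^{-1}(y_k))\le\kappa\Delta_k$, contrary to (9). In part 2 we have $e=-y$, as the claim of Step 2 requires. So there is $d\in T(z)\cap D$.

For small $\tau\in(0,1)$ we have $z+\tau d\in P$ by (5). Consequently

$$p+\tau(d_x,e)+(0,g)\in\operatorname{gph}M\cap W_\eta,\qquad g:=\tau(d_y-e)+F(x+\tau d_x)-F(x),$$

where $\|g\|\le\tau\varepsilon(1+2\gamma)\|e\|$. The $Y_2$-component of this point is $g_2$. By (a) there is $p'\in\Sigma$ with

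$$\|p'-p-\tau(d_x,e)\|\le(1+\mu)\|g\|\le\tfrac\tau2\|e\|.$$

It follows that

$$\varphi(p')\le\big(1-\tfrac\tau2\big)\|e\|,\qquad\|p'-p\|\le\tau\big(2\gamma+\tfrac32\big)\|e\|.$$

For small $\tau$ the point $p'$ lies in $\Omega$, and by the choice of $\sigma$,

$$\varphi(p')+\sigma\|p'-p\|<\|e\|=\varphi(p).$$

This contradicts (3). □

The denominator $t^2/2$ in (2) entered the proof only through the positivity of $\omega$ in (8). Hence part 2 of Theorem 1 remains true, with all other assumptions unchanged, if $F''(\bar x;u)$ is replaced by

$$\lim_{t\downarrow0,\ u'\to u}\frac{F(\bar x+tu')-F(\bar x)-t\nabla F(\bar x)u'}{\omega(t)}$$

for any positive function $\omega$ for which this limit exists. For higher-order conditions in finite dimensions we refer to [3].

The sufficiency part of [7, Theorem 5] and the optimality conditions of [7, Theorem 7] use Theorem 1 only through its statement, so those deductions are unaffected by the change of proof. The non-directional result [7, Theorem 6], which needs additional closed range and uniformity assumptions, is not treated here.
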